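# Retained Variance in Multivariate Microaggregation: A 0.47-Approximation for Every Fixed Group Size and a Barrier at 1/2 for Large Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract -** Microaggregation replaces records by the means of groups of at least $k$ records. Hansen and Mukherjee solved the univariate problem exactly and suggested handling multivariate data by projection onto an axis. We ask how much of the variance retained by an optimal multivariate partition can be retained in polynomial time, with no restriction on the dimension. For every fixed $k$, a randomized algorithm retains in expectation more than $0.473$ of the optimum. When $k$ is part of the input, an algorithm that combines many axes achieves the same ratio, up to an additive error of any fixed fraction of the total variance. Conversely, every constant ratio above $1/2$ is NP-hard to achieve for all sufficiently large fixed $k$, even on binary data.

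**Index Terms -** Microdata protection, multivariate microaggregation, information loss, approximation algorithms, randomized rounding, hardness of approximation.

## 1. INTRODUCTION

An agency that microaggregates a file divides its records into groups of at least $k$ and publishes the group means. The total sum of squares SST then splits into a within-group part SSE, which is lost, and a between-group part SSA, which the published file retains. An optimal partition minimizes the first part or, equivalently, maximizes the second.

For a single attribute, Hansen and Mukherjee [1] find an optimal partition as a shortest path. With several attributes the problem is NP-hard [3], [4]. Approximation ratios of $O(k^3)$ and $O(k^2)$ are known for SSE [5], [6]. A ratio $c$ for SSE, however, says nothing once the optimal loss exceeds $\mathrm{SST}/c$, since even releasing only the grand mean meets it. Large losses are to be expected in files with many attributes. For such files the relevant question is how much of the variance that can be saved is actually saved.

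This is also the question raised by the projection method suggested at the end of [1]. A partition retains at least as much variance in the full data as it does along any one axis, so a projection certifies a lower bound on SSA. A uniformly random partition retains about $\mathrm{SST}/k$ when there are many groups. We know of no earlier ratio for SSA that is independent of both $k$ and the dimension.

We locate the best such ratio within a narrow interval. Let OPT be the largest attainable SSA, and put
$$\alpha=\frac12-\frac{\ln 2-1/2}{e^2}=0.4738\ldots$$
For every fixed $\varepsilon>0$ we prove the following.

* For every fixed $k$, a randomized polynomial algorithm has expected SSA at least $(\alpha-\varepsilon)\,\mathrm{OPT}$.
* With $k$ part of the input, a randomized polynomial algorithm has expected SSA at least $\alpha\,\mathrm{OPT}-\varepsilon\,\mathrm{SST}$.
* For every sufficiently large fixed $k$, it is NP-hard to guarantee $(1/2+\varepsilon)\,\mathrm{OPT}$.

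The closest approximation results we know are those of Khot and Naor [7] on kernel clustering. They cover maximizing the total squared length of the group sums, but neither constrain the group sizes nor divide by them.

Our algorithm borrows the sampled means of Inaba, Katoh and Imai [8], their use in constrained clustering [9], and the correlated rounding of Kleinberg and Tardos [10]. That rounding produces pieces that are too small to publish, and merging pieces can cancel their sums. The main new step assembles them into legal groups with little loss. Our hardness proof starts from Feige's covering instances [11], [12]. It uses a lifting that Cohen-Addad, Karthik and Lee [13] applied to min-sum clustering.

Section 2 states the problem and the known results we need. Section 3 develops the algorithm. Section 4 proves the barrier at $1/2$, and Section 5 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

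The input consists of records $x_1,\dots,x_n\in\mathbb Q^d$ and an integer $1\le k\le n$. Except in Section 4, we translate the records so that $\sum_i x_i=0$. For a set $A$ of records write $S(A)=\sum_{i\in A}x_i$. A partition is *legal* if all its groups have at least $k$ records. As in [2],
$$\mathrm{SST}=\sum_i\|x_i\|^2,\qquad \mathrm{SSA}=\sum_{\text{groups }G}\frac{\|S(G)\|^2}{|G|},\qquad \mathrm{SSE}=\mathrm{SST}-\mathrm{SSA}.$$
OPT is the maximum of SSA over legal partitions. We put $g=\lfloor n/k\rfloor$ and $p=k/n$. We assume $g\ge2$, since otherwise there is only one legal partition.

We use three elementary facts. First, by Cauchy–Schwarz,
$$\|S(A)\|^2\le |A|\sum_{i\in A}\|x_i\|^2. \tag{1}$$

Second, for a fixed partition, SSA is the squared norm of an orthogonal projection of the data. If $x'$ is obtained by setting the records of a set $Z$ to zero, without recentering, it follows that
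$$\mathrm{SSA}(x)\ge \mathrm{SSA}(x')-2\Big(\mathrm{SST}\sum_{i\in Z}\|x_i\|^2\Big)^{1/2}. \tag{2}$$

Third, a uniformly random set $G$ of $s$ records has $\mathbb E\|S(G)\|^2=\frac{s(n-s)}{n(n-1)}\mathrm{SST}$. A random partition into $g$ groups of prescribed legal sizes therefore shows that
$$\mathrm{OPT}\ge\frac{g-1}{n-1}\,\mathrm{SST}\ge\frac{\mathrm{SST}}{3k}. \tag{3}$$

We also rely on the following published results.

**Result 1** [2]. Some optimal partition has all group sizes between $k$ and $2k-1$.

**Result 2** (systematic sampling [14]). Given $q_1,\dots,q_n\in[0,1]$ with sum $k$, one can efficiently draw a set of exactly $k$ indices that contains each $i$ with probability $q_i$.

**Result 3** (Label Cover [15], [16], in the regular form of [11]). An instance is a simple biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\sigma>0$ there are constant alphabets $\Sigma_U,\Sigma_V$ and constant degrees $D_U,D_V$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\sigma$ of them.

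## 3. A MANY-AXIS ALGORITHM

A *fractional partition* is a random set $C$ of exactly $k$ records such that $\Pr[i\in C]=p$ for every $i$. Its value is
$$\mathrm{Val}(C)=\frac{\mathbb E\|S(C)\|^2}{pk}.$$
By (1), $\mathrm{Val}(C)\le\mathrm{SST}$. We first construct a fractional partition whose value is at least OPT minus a small error. We then round it to a legal partition. Throughout, $\delta\le1/8$ is the reciprocal of a positive integer, and the constants hidden in $O(\cdot)$ are absolute.

### 3.1 Construction of a Fractional Partition

Let $t=1/\delta$. For each ordered $t$-tuple $\tau$ of records, with repetitions allowed, let $a_\tau$ be its mean. Give record $i$ the score
$$c_{\tau i}=2\langle a_\tau,x_i\rangle-\|a_\tau\|^2 .$$
This depends on the record only through its projection on the axis through $a_\tau$. Completing the square shows that, for every nonempty $A$,
$$\sum_{i\in A}c_{\tau i}=\frac{\|S(A)\|^2}{|A|}-|A|\,\Big\|a_\tau-\frac{S(A)}{|A|}\Big\|^2\le\frac{\|S(A)\|^2}{|A|}. \tag{4}$$
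The following linear program shares the records among the axes:
$$\max\sum_{\tau,i}c_{\tau i}z_{\tau i}\quad\text{subject to}\quad \sum_\tau z_{\tau i}=1,\quad \sum_i z_{\tau i}=k\,y_\tau,\quad 0\le z_{\tau i}\le y_\tau . \tag{5}$$

**Theorem 1.**
From an optimal solution of (5) one can efficiently sample a fractional partition with $\mathrm{Val}(C)\ge\mathrm{OPT}-\delta\,\mathrm{SST}$.

**Proof:**
Take an optimal partition. For each group $G$, each $\tau\in G^t$ and each $i\in G$, set $z_{\tau i}=|G|^{-t}$ and $y_\tau=|G|^{1-t}/k$. Set all other variables to zero. This solution is feasible because $|G|\ge k$.

Let $\mathrm{SSE}(G)$ be the sum of squared errors within $G$. For uniform $\tau\in G^t$, the expected squared distance from $a_\tau$ to the mean of $G$ is $\mathrm{SSE}(G)/(t|G|)$. By (4),
$$\mathbb E_\tau\sum_{i\in G}c_{\tau i}=\frac{\|S(G)\|^2}{|G|}-\delta\,\mathrm{SSE}(G). \tag{6}$$
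Hence the optimum of (5) is at least $\mathrm{OPT}-\delta\,\mathrm{SST}$.

Now let $(y,z)$ be optimal. The constraints give $\sum_\tau y_\tau=1/p$. Choose $\tau$ with probability $py_\tau$. Then use Result 2 to draw $C$ with inclusion probabilities $z_{\tau i}/y_\tau$. Each record lies in $C$ with probability $p$, and (4) gives
$$\mathrm{Val}(C)\ge \frac1p\,\mathbb E\sum_{i\in C}c_{\tau i}=\sum_{\tau,i}c_{\tau i}z_{\tau i}.\qquad\blacksquare$$

### 3.2 Rounding to a Legal Partition

In this subsection assume $g\ge\delta^{-10}$, so that $p\le\delta^{10}$. Let $m$ be the least integer with $(1-p)^m\le\delta$. Then
$$(1-p)^m\ge\delta/2,\qquad mp\le 1/\delta,\qquad \frac{1-p}{e}\le(1-p)^g\le\frac1e+p. \tag{7}$$
In particular, $m>g$.

**Pieces.** Draw independent copies $C_1,\dots,C_m$ of a fractional partition. Let $U_j$ be the set of records in none of $C_1,\dots,C_j$, and let $A_j=C_j\cap U_{j-1}$.

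We call $A_1,\dots,A_g$ the *early pieces* and $A_{g+1},\dots,A_m$ the *late pieces*. We call the records of $Z=U_m$ *blanks*. Blanks are real records, but the analysis will treat them as zero.

Each early piece $A_j$ will be completed to a group, for which it needs $h_j=k-|A_j|$ further records. Put
$$\ell=\sum_{j\le g}h_j=|U_g|-(n-gk).$$
Call the draw *good* if
$$|Z|\ge\delta n/4\quad\text{and}\quad \ell\ge\frac{n}{e(1+\delta)}.$$
If the draw is not good, return any legal partition.

**Assembly.** On a good draw, put $b=\lceil\delta^3k\rceil$ and proceed as follows.

1. Set aside $n-gk$ blanks.
2. Pad each nonempty late piece with fewer than $b$ blanks, so that its size becomes a multiple of $b$. Call the result a *block*. Blocks of equal size form a *class*.
3. Add to each class $\delta^{-4}$ further blocks of the same size, made entirely of blanks.
4. Lay the classes around a circle, each followed by $k$ blanks, and append the unused blanks. Order the blocks within each class, and the records within each block, uniformly and independently at random. The circle has $\ell$ positions.
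5. Starting from an independent uniformly random position, cut the circle into consecutive arcs $H_1,\dots,H_g$ of lengths $h_1,\dots,h_g$.
6. Form the groups $A_j\cup H_j$. Add the blanks from step 1 to one group chosen uniformly at random.

There are enough blanks for these steps. Step 2 uses at most $m\delta^3k\le\delta^2n$. There are at most $\delta^{-3}$ classes, and blocks have size at most $2k$. Steps 1, 3 and 4 therefore require at most $4k\delta^{-7}\le\delta^2n$. The total is at most $2\delta^2n\le\delta n/4$. The resulting partition is legal by construction.

**Theorem 2.**
If $g\ge\delta^{-10}$, the rounding of any fractional partition $C$ satisfies
$$\mathbb E\,\mathrm{SSA}\ge\alpha\,\mathrm{Val}(C)-O(\sqrt\delta)\,\mathrm{SST}.$$

**Proof:**
We compare SSA with
$$Q=\frac1k\sum_{j\le g}\|S(A_j)\|^2+\frac1k\sum_{g<j\le m}\frac{\|S(A_j)\|^2}{1+e|A_j|/k}.$$
The pieces are disjoint and have at most $k$ records each. By (1),
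$$0\le Q\le\frac1k\sum_{j\le m}\|S(A_j)\|^2\le\mathrm{SST}. \tag{8}$$

*(i) The expectation of $Q$.* Given $C_j$, each of its records belongs to $A_j$ with probability $u_j=(1-p)^{j-1}$. The conditional means of $S(A_j)$ and $|A_j|$ are thus $u_jS(C_j)$ and $u_jk$. The function $(v,s)\mapsto\|v\|^2/s$ is jointly convex for $s>0$. Jensen's inequality gives
$$\mathbb E\,Q\ge\mathrm{Val}(C)\Big(\sum_{j\le g}pu_j^2+\sum_{g<j\le m}\frac{pu_j^2}{1+eu_j}\Big).$$
We have $pu_j=u_j-u_{j+1}$, and both $u$ and $u/(1+eu)$ are increasing in $u$. The bracket is therefore at least
$$\int_{u_{g+1}}^1u\,du+\int_{u_{m+1}}^{u_{g+1}}\frac{u\,du}{1+eu}.$$
Here $u_{m+1}\le\delta$, and $|u_{g+1}-1/e|\le p$ by (7). Moreover,
$$\int_{1/e}^1u\,du+\int_0^{1/e}\frac{u\,du}{1+eu}=\frac{1-e^{-2}}2+\frac{1-\ln2}{e^2}=\alpha .$$
Consequently,
$$\mathbb E\,Q\ge\alpha\,\mathrm{Val}(C)-O(\delta)\,\mathrm{SST}. \tag{9}$$

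*(ii) Fluctuations.* Let $p_{ii'}=\Pr[i,i'\in C]$, so that $p_{ii}=p$ and $\sum_{i'}p_{ii'}=pk$. The indicators of $i\in U_j$ and $i'\in U_j$ have covariance
$$(1-2p+p_{ii'})^j-(1-2p+p^2)^j .$$
Both bases lie in $[0,1]$, so its absolute value is at most $j(p_{ii'}+p^2)$. The covariance matrix thus has absolute row sums at most $2jpk$, which also bounds its eigenvalues. Since $\mathbb E\,S(U_j)=(1-p)^j\sum_ix_i=0$, we obtain
$$\operatorname{Var}|U_j|\le2jpk\,n,\qquad \mathbb E\|S(U_j)\|^2\le2jpk\,\mathrm{SST}. \tag{10}$$

By (7), the means of $|Z|$ and $\ell$ exceed the thresholds for a good draw by at least $\delta n/4$. By (10), both variances are at most $2\delta^9n^2$. Chebyshev's inequality shows that the draw is good with probability $1-O(\delta)$.

Let $R=S(U_g)-S(U_m)$ be the sum of all records in late pieces. Then (10) also gives
$$\mathbb E\|R\|^2\le 8k\,\mathrm{SST}/\delta. \tag{11}$$

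For parts (iii) to (v), fix a good draw and take expectations over the assembly only. Let $x'$ be the data with the blanks set to zero, and let $S'$ denote sums of $x'$. Before the last blanks are added in step 6, the groups have total value
$$W=\frac1k\sum_{j\le g}\Big(\|S(A_j)\|^2+2\langle S(A_j),S'(H_j)\rangle+\|S'(H_j)\|^2\Big). \tag{12}$$

*(iii) Early pieces against arcs.* The starting position is uniform, so $\mathbb E\,S'(H_j)=(h_j/\ell)R$. We have $h_j\le k$ and $\ell\ge n/4$. Also,
$$\sum_{j\le g}\|S(A_j)\|\le\sum_i\|x_i\|\le\sqrt{n\,\mathrm{SST}}.$$
The middle terms of (12) therefore contribute at least $-8\|R\|\sqrt{\mathrm{SST}/n}$ in expectation.

*(iv) Cutting a late piece.* Expand $\sum_j\|S'(H_j)\|^2$ into terms involving one late piece and terms involving two. If a nonempty late piece $A$ meets $N_A$ arcs, its own terms satisfy
$$\sum_j\|S(A\cap H_j)\|^2\ge\|S(A)\|^2/N_A .$$
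Its block has at most $|A|+\delta^3k$ positions. Each of the $g$ cuts is uniform on the $\ell$ gaps of the circle, and $g/\ell\le e(1+\delta)/k$. Hence
$$\mathbb E\,N_A\le1+(|A|+\delta^3k)\,g/\ell\le(1+\delta)(1+e|A|/k).$$
Now use $\mathbb E[1/N_A]\ge1/\mathbb E\,N_A$. The one-piece terms, together with the first terms of (12), contribute at least $Q/(1+\delta)$ to $\mathbb E\,W$.

*(v) Two different late pieces.* Records from different classes never share an arc, because the classes are separated by $k$ blanks.

Consider a class with $N$ blocks of size $s$. Two records from different pieces of this class occupy a uniformly random pair of positions in different blocks. The probability $\kappa$ that they share an arc is thus the same for all such pairs of records. Since $N-1\ge\delta^{-4}$ and $s\ge\delta^3k$,
$$\kappa\le\frac{k}{(N-1)s}\le\delta .$$
With sums taken over the pieces $A$ of the class, its two-piece terms have expectation
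$$\kappa\Big(\Big\|\sum_AS(A)\Big\|^2-\sum_A\|S(A)\|^2\Big)\ge-\delta\sum_A\|S(A)\|^2 .$$
By (8), all the two-piece terms together contribute at least $-\delta\,\mathrm{SST}$ to $\mathbb E\,W$.

*(vi) Conclusion.* Adding the last blanks to a random group lowers the value for $x'$ by at most $\mathrm{SST}/g$ in expectation. On every good draw, therefore,
$$\mathbb E\big[\mathrm{SSA}(x')\mid C_1,\dots,C_m\big]\ge Q-O(\delta)\,\mathrm{SST}-8\|R\|\sqrt{\mathrm{SST}/n}.$$
Average over the draws. By (8) and part (ii), the draws that are not good cost $O(\delta)\,\mathrm{SST}$. By (11) and $k/n\le\delta^{10}$, so does the last term.

Each record is a blank with probability at most $\delta$. By (2) and Jensen's inequality, restoring the true values of the blanks costs at most $2\sqrt\delta\,\mathrm{SST}$ in expectation. The theorem now follows from (9). $\blacksquare$

The rounding never reads the values $x_i$. Theorem 2 can therefore be applied to the projections $\langle v,x_i\rangle$ for every $v$, with the same random partition. This gives a bound on the whole between-group scatter matrix in the positive semidefinite order:
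$$\mathbb E\sum_G\frac{S(G)S(G)^{\mathsf T}}{|G|}\ \succeq\ \alpha\,\frac{\mathbb E\,S(C)S(C)^{\mathsf T}}{pk}-O(\sqrt\delta)\sum_ix_ix_i^{\mathsf T}.$$

### 3.3 The Algorithm and Its Complexity

When $g$ is too small for Theorem 2, we can afford to guess an axis for every group.

**Algorithm:** AXES

**Input:** Records $x_1,\dots,x_n$, the minimum group size $k$, and the parameter $\delta$.

**Output:** A legal partition.

**Procedure:**

1. Center the data and compute the scores $c_{\tau i}$.
2. If $g\ge\delta^{-10}$, solve (5) and return the rounding of the fractional partition of Theorem 1.
3. Otherwise, enumerate all nonempty lists of at most $g$ tuples. For each list, find an assignment of the records to its entries that has maximum total score and gives each entry at least $k$ records. Return the resulting partition with the largest SSA.

**Theorem 3.**
Fix $\varepsilon>0$, and let the dimension be part of the input.

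(a) With $k$ part of the input, a randomized polynomial time algorithm returns a legal partition with $\mathbb E\,\mathrm{SSA}\ge\alpha\,\mathrm{OPT}-\varepsilon\,\mathrm{SST}$.

(b) For every fixed $k$, a randomized polynomial time algorithm returns a legal partition with $\mathbb E\,\mathrm{SSA}\ge(\alpha-\varepsilon)\,\mathrm{OPT}$.

**Proof:**
(a) Run AXES with a sufficiently small $\delta=\Theta(\varepsilon^2)$. In step 2, the bound follows from Theorems 1 and 2.

For step 3, an optimal partition has at most $g$ groups. By (6), some list admits an assignment of score at least $\mathrm{OPT}-\delta\,\mathrm{SST}$. By (4), the returned SSA is at least as large.

Program (5) has $n^{O(1/\delta)}$ variables and constraints. Step 3 solves $n^{O(\delta^{-11})}$ transportation problems. The running time is thus $n^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input length.

(b) Apply (a) with $\varepsilon/(3k)$ in place of $\varepsilon$, and use (3). $\blacksquare$

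Part (a) also gives the ratio $\alpha-\varepsilon$ for unrestricted $k$ on any family of inputs for which $\mathrm{OPT}/\mathrm{SST}$ is bounded below by a positive constant.

In part (b), the exponent of $n$ can be reduced to $O(k)$. Replace (5) by the linear program that maximizes $\mathrm{Val}(C)$, with one probability variable for each $k$-set. Its optimum is at least OPT. To see this, choose a group $G$ of an optimal partition with probability $|G|/n$, take a uniform $k$-subset of it, and apply Jensen's inequality. The case $g<\delta^{-10}$ now has bounded $n$ and can be solved exhaustively.

## 4. THE BARRIER AT ONE HALF

We need set systems in which an exact cover is hard to tell apart from coverage no better than random. The next statement is essentially known [11], [12]. We include its proof because we need bounded parameters together with a bound for every number of sets.

**Lemma 1.**
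For every $0<\eta<1$ there are constants $r$ and $\Delta$ with the following property. Consider systems of sets of size $\Delta$ on $M\Delta$ elements, with each element in at most $r$ sets. It is NP-hard to distinguish these cases:

* *Yes:* some $M$ of the sets partition the elements.
* *No:* for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/M}+\eta$ of the elements.

Moreover, $M$ may be assumed to exceed any given constant.

**Proof:**
Start from Result 3, taking disjoint copies if necessary so that $M=|U|$ is large. Fix an integer $q\ge2$.

An element is a tuple $(v,u_1,\dots,u_q,z)$. Here $v\in V$, the $u_i$ are neighbors of $v$ with repetitions allowed, and $z$ is a map from $\Sigma_V$ to $\{1,\dots,q\}$. For $u\in U$ and $a\in\Sigma_U$, the set $F(u,a)$ contains this element if, for some $i$,
$$u_i=u\quad\text{and}\quad z(\pi_{uv}(a))=i.$$
Every set has size $\Delta=D_UD_V^{q-1}q^{|\Sigma_V|}$, and there are $M\Delta$ elements. Each element lies in at most $r=q|\Sigma_U|$ sets.

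Suppose a labeling $\lambda$ satisfies all edges. The $M$ sets $F(u,\lambda(u))$ cover every element, as is seen by taking $i=z(\lambda(v))$. By counting, they form a partition.

Suppose instead that no labeling satisfies more than a fraction $\sigma$ of the edges. Choose $j=xM$ sets. We may assume $x\le X=\ln(1/\eta)$, since otherwise the claimed bound exceeds 1. Let $L_u$ consist of the labels $a$ for which $F(u,a)$ was chosen. These lists have average size $x$.

In a random element, each $u_i$ is uniform in $U$. Fix a threshold $T$. Call $(v,u_1,\dots,u_q)$ *bad* if some $|L_{u_i}|$ exceeds $T$, or if two of the images $\pi_{u_iv}(L_{u_i})$ intersect. The first event has probability at most $qX/T$.

Under any labeling of $U$, two independent neighbors of a random $v$ project to the same label with probability at most $\sigma$. Otherwise, giving each $v$ its most frequent projected label would satisfy more than a fraction $\sigma$ of the edges. Apply this to labels drawn independently from the lists, with arbitrary labels where lists are empty. For given $i\ne i'$, it follows that the two lists have size at most $T$ and intersecting images with probability at most $T^2\sigma$. Hence
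$$\Pr[\text{bad}]\le qX/T+q^2T^2\sigma .$$

If the tuple is not bad, its images are disjoint. The element is then uncovered with probability at least $(1-1/q)^{\sum_i|L_{u_i}|}$ over $z$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/q)^{qx}-qX/T-q^2T^2\sigma .$$
Choosing $q$ large, then $T$ large, then $\sigma$ small makes this at least $e^{-x}-\eta$ for all $x\le X$. $\blacksquare$

**Theorem 4.**
For every $\varepsilon>0$ there are constants $k_0$ and $r$ such that the following holds for every fixed $k\ge k_0$. Given $n$ binary records with $\mathrm{SST}\le rn$, it is NP-hard to distinguish $\mathrm{OPT}\ge(1-\varepsilon)n$ from $\mathrm{OPT}\le(1/2+\varepsilon)n$.

**Proof:**
Take a system from Lemma 1 with $\eta$ small and $M\ge r/\eta$. Put
$$\theta=\eta/r,\qquad B=\Big\lceil \frac{2r}{\eta\theta^2}\Big\rceil,\qquad k_0=\Big\lceil\frac{\Delta B^{r-1}}{\eta}\Big\rceil,\qquad w=\Big\lceil \frac{k}{\Delta B^{r-1}}\Big\rceil .$$

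*Construction.* There is one attribute $(F,\beta)$ for each set $F$ and each $\beta\in\{1,\dots,B\}$. For each element, number the sets containing it as $F_1,F_2,\dots$. For that element and each $\varphi\in\{1,\dots,B\}^r$, create $w$ identical records. They equal 1 in the attributes $(F_i,\varphi_i)$ and 0 elsewhere.

Each record has at most $r$ ones, so $\mathrm{SST}\le rn$. The *support* of an attribute is the set of records in which it equals 1. Every support has size $K=w\Delta B^{r-1}$, and $k\le K\le(1+\eta)k$. The supports of two different attributes share at most $K/B$ records. Put $\Gamma=n/K=MB$.

These records are not centered. With $S$ denoting uncentered sums,
$$\mathrm{SSA}=\sum_G\frac{\|S(G)\|^2}{|G|}-\frac1n\Big\|\sum_ix_i\Big\|^2. \tag{13}$$
There are at most $rn/K$ attributes. The subtracted term is therefore at most $rK=rn/\Gamma\le\eta n$.

*The Yes case.* Let $F$ range over the exact cover. The supports of the attributes $(F,\beta)$ partition the records into $\Gamma$ groups of size $K\ge k$. Each contributes at least $K$ to the first sum in (13). Thus $\mathrm{OPT}\ge(1-\eta)n$.

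*The No case.* We first show that any $j$ supports cover at most
$$(1-e^{-j/\Gamma}+\eta)\,n \tag{14}$$
records. Let $f_F$ be the fraction of the $B$ attributes of $F$ that were chosen. Among the records created from an element $\omega$, the uncovered fraction is $\prod_{F\ni\omega}(1-f_F)$. This equals the probability that $\omega$ is missed by a random family containing each $F$ independently with probability $f_F$. That family has expected size $j/B$. The bound of Lemma 1 is concave in the number of sets, so (14) follows.

By Result 1, take an optimal partition with groups smaller than $2k$. Let $n_{Gv}$ be the number of records of group $G$ in the support of attribute $v$. By (13),
$$\mathrm{OPT}\le\sum_{G,v}n_{Gv}^2/|G| .$$
Call $(G,v)$ *heavy* if $n_{Gv}>\theta K$. Since $\sum_vn_{Gv}\le r|G|$, the other pairs contribute at most $\theta Kr=\eta K$ per group. Their total contribution is at most $2\eta n$.

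Each group has at most $2r/\theta$ heavy attributes. For a heavy pair $(G,v)$, let $P_{Gv}$ consist of the records of $G$ that lie in the support of $v$ and in that of no other heavy attribute of $G$. The sets $P_{Gv}$ are pairwise disjoint, and
$$|P_{Gv}|\ge n_{Gv}-\frac{2r}{\theta}\cdot\frac KB\ge(1-\eta)\,n_{Gv}. \tag{15}$$

List the numbers $|P_{Gv}|/K$ as $1\ge a_1\ge\dots\ge a_J$, and put $a_{J+1}=0$. Define
$$b_i=\int_{i-1}^ie^{-s/\Gamma}\,ds .$$
By Cauchy–Schwarz, $\sum_ib_i^2\le\int_0^\infty e^{-2s/\Gamma}ds=\Gamma/2$.

Any $j$ of the sets $P_{Gv}$ lie in at most $j$ supports. Thus (14) gives $\sum_{i\le j}(a_i-b_i)\le\eta\Gamma$ for every $j\le J$. Summation by parts yields
$$\sum_{i\le J}a_i(a_i-b_i)=\sum_{j\le J}(a_j-a_{j+1})\sum_{i\le j}(a_i-b_i)\le\eta\Gamma .$$
Since $a_ib_i\le(a_i^2+b_i^2)/2$, we conclude that $\sum_ia_i^2\le(1/2+2\eta)\Gamma$.

Combining this with (15), $|G|\ge k$ and $K\Gamma=n$ gives
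$$\mathrm{OPT}\le2\eta n+\frac{K^2(1/2+2\eta)\Gamma}{k(1-\eta)^2}\le\Big(\frac12+O(\eta)\Big)n .$$
All parameters are constants, so the reduction takes polynomial time. Choosing $\eta$ small enough completes the proof. $\blacksquare$

On these instances $\mathrm{SST}\le rn$, so the gap survives a sufficiently small additive error in terms of SST. Suppose that Theorem 3(a), or Theorem 3(b) for all $k$, held with a constant above $1/2$ in place of $\alpha$. Take $\varepsilon$ small in Theorem 4. In the Yes case, the expected SSA would exceed $(1/2+\varepsilon)n$ by a constant multiple of $n$. Because $\mathrm{SSA}\le rn$, the output would exceed $(1/2+\varepsilon)n$ with constant probability. In the No case it never could. This would imply $\mathrm{NP}=\mathrm{RP}$.

## 5. CONCLUSIONS

With one attribute, all of the optimal between-group variance can be retained in polynomial time [1]. With arbitrarily many attributes, the best fraction that can be guaranteed for all fixed $k$ lies between $0.4738$ and $0.5$, assuming $\mathrm{NP}\ne\mathrm{RP}$. The same bounds hold for unrestricted $k$ if an arbitrarily small fixed fraction of SST may also be lost.

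These are worst-case results. The polynomial running times have large exponents, and no experiments are reported.

We have not determined the exact threshold. The difference between $\alpha$ and $1/2$ comes entirely from cutting the late pieces, since without the denominator $1+eu$ the two integrals in the proof of Theorem 2 sum to $1/2$. Whether this loss can always be avoided remains open.
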